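\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\bs}{\mathbf{s}}
\begin{document}

\title{Invariance Pressure and Static Feedback for Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }The inner invariance pressure of a compact strongly invariant set for a discrete-time control system is known to equal the feedback pressure, which is defined through invariant open covers with arbitrarily long time steps and their cheapest subcovers. Under a nondegeneracy condition it is shown that time step one suffices, even if all itineraries are counted. The pressure is then approached by static quantized state feedbacks which tolerate small errors. If the control range is a compact subset of $\mathbb{R}^{p}$ equal to the closure of its interior, the condition holds for an open and dense set of smooth systems, and for all linear systems in $\mathbb{R}^{\ell}$ with $A^{\ell}B\neq0$. A smooth invertible example shows that the conclusion can fail without it.

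\section{Introduction}

This paper asks whether the invariance pressure of a discrete-time control system can be approached by feedback laws $u=\kappa(x)$ which take finitely many values and have neither a clock nor a memory. Invariance pressure is a weighted version of invariance entropy, the information rate needed to keep the state in a given set $Q$. The theory goes back to Nair, Evans, Mareels and Moran \cite{NEMM04} and Colonius and Kawan \cite{CK09}; see also the book by Kawan \cite{Kawa13}. The weights were introduced by Colonius, Santana and Cossich \cite{CSC19}, and bounds and formulas for control sets and linear systems followed in \cite{CCS18,CCS20,CCS19}.

The main theorem of \cite{CSC19}, which extends a result of Colonius, Kawan and Nair \cite{CKN13}, is the identity $P_{int}(f,Q)=P_{fb}(f,Q)$ between the pressures defined by open-loop controls and by invariant open covers. The feedbacks in its proof measure the state once every $\tau$ steps and play a stored control word in between, and $\tau$ is unbounded. The same is true of the characterization of invariance entropy by invariant partitions in \cite[Theorem 2.3]{Kawa13}. Zhong and Huang \cite{ZH19} and Yang, Chen, Yang and Zhou \cite{YCYZ} develop a dimension theory for the pressure of such partitions. Tomar, Kawan and Zamani \cite{TKZ} compute upper bounds for invariance entropy from their transition graphs, and note that they cannot quantify the gap to the true value. Memoryless quantized feedback has been studied for scalar linear systems by Fagnani and Zampieri \cite{FZ05} and Delvenne \cite{Del06}. Tomar, Rungger and Zamani \cite{TRZ} estimate the number of cells needed by a static coder, which is a different quantity from the growth rate considered here. To our knowledge, it has not been decided whether the restriction to partitions with $\tau=1$ changes the infimum, even for entropy.

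Our main result, Theorem \ref{main}, says that for nondegenerate systems (Definition \ref{nondeg}) it does not. For every compact strongly invariant set $Q$ on which the system is nondegenerate, and every continuous weight $f$,
\[
P_{int}(f,Q)=P_{fb}(f,Q)=P_{st}(f,Q)=\inf_{\kappa}P(f,\kappa).
\]
Here $P_{st}$ admits only open covers with $\tau=1$ and counts all their itineraries, and $P(f,\kappa)$ is the topological pressure of the control sequences generated by a static feedback $\kappa$. The nearly optimal feedbacks tolerate small measurement errors and disturbances, and they can be implemented on every sufficiently fine quantizer. Nondegeneracy requires neither controllability nor hyperbolicity. When the control range is the closure of a bounded open subset of $\mathbb{R}^{p}$, it holds for an open and dense set of smooth systems, invertible or not. It excludes finite control ranges. Some assumption beyond those of \cite{CSC19} is necessary: we give a system of diffeomorphisms with inner invariance entropy $\frac{1}{2}\log2$ for which every memoryless feedback has entropy at least $\frac{1}{2}\log3$.

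The proof stores the clock and the memory of a block controller in the fine position of the state, by means of small perturbations of the control values. Signalling through the plant is a known idea; it is used, for a different purpose, by Sahai and Mitter \cite{SM06}. Recovering the block structure from the state resembles the marker method of Krieger \cite{Kri82}, and the random choice in Lemma \ref{select} is of the kind used for selective families, cf.\ Clementi, Monti and Silvestri \cite{CMS01}. The difficulty here is to make the stored information readable along every trajectory, at an arbitrarily small cost in pressure, when the control may act in only one direction.

Section \ref{Section2} defines the static feedback pressure and records what holds without further assumptions. Section \ref{Section3} constructs the feedbacks and proves the main result. Section \ref{Section4} verifies nondegeneracy for smooth and for linear systems and presents the counterexample.

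\section{Feedback pressures for discrete-time systems\label{Section2}}

In this section we recall the two pressures from \cite{CSC19} and define their static counterpart. We consider
\begin{equation}
x_{k+1}=F(x_{k},u_{k}),\quad k\in\mathbb{N}_{0},\label{sys}
\end{equation}
where $(X,d)$ is a metric space, $U$ is a topological space, and $F:X\times U\rightarrow X$ is continuous in its first argument. The solution for a control word $\omega=(u_{0},\ldots,u_{n-1})\in U^{n}$ is written $\varphi(i,x,\omega)$, $0\leq i\leq n$, and $N_{r}(x)$ is the closed ball of radius $r$ around $x$. We fix $f\in C(U,\mathbb{R})$ and a nonempty compact set $Q\subset X$ which is strongly invariant: each $x\in Q$ satisfies $F(x,u)\in\inter Q$ for some $u\in U$.

\subsection{Inner invariance pressure and feedback pressure}

For $\omega\in U^{n}$ and a finite set $\mathcal{S}\subset U^{n}$ put
\begin{gather*}
Q_{\omega}:=\{x\in Q;\ \varphi(i,x,\omega)\in\inter Q\text{ for }i=1,\ldots,n\},\\
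(S_{n}f)(\omega):=\sum_{i=0}^{n-1}f(u_{i}),\qquad|\mathcal{S}|_{f}:=\sum_{\omega\in\mathcal{S}}e^{(S_{n}f)(\omega)}.
\end{gather*}
The set $\mathcal{S}$ is strongly $(n,Q)$-spanning if the relatively open sets $Q_{\omega}$, $\omega\in\mathcal{S}$, cover $Q$. Let $a_{n}(f,Q)$ be the infimum of $|\mathcal{S}|_{f}$ over these sets. By \cite[Section 2]{CSC19}, the inner invariance pressure is
\[
P_{int}(f,Q)=\lim_{n\rightarrow\infty}\frac{1}{n}\log a_{n}(f,Q)=\inf_{n\geq1}\frac{1}{n}\log a_{n}(f,Q).
\]
For $f=\mathbf{0}$ this is the inner invariance entropy $h_{inv,int}(Q)$.

An invariant open cover $\mathcal{C}=(\mathcal{A},\tau,G)$ consists of a finite indexed family $\mathcal{A}$ of relatively open sets covering $Q$, a time step $\tau\in\mathbb{N}$, and a map $G:\mathcal{A}\rightarrow U^{\tau}$ with $A\subset Q_{G(A)}$ for all $A\in\mathcal{A}$. For $\alpha=(A_{0},\ldots,A_{n-1})\in\mathcal{A}^{n}$ let $\omega(\alpha)$ be the concatenation of $G(A_{0}),\ldots,G(A_{n-1})$, and let
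\[
B_{n}(\alpha):=\{x\in Q;\ \varphi(i\tau,x,\omega(\alpha))\in A_{i}\text{ for }i=0,\ldots,n-1\}.
\]
Denote by $q_{n}(f,Q,\mathcal{C})$ the minimum of $\sum_{\alpha}e^{(S_{n\tau}f)(\omega(\alpha))}$ over all subsets of $\mathcal{A}^{n}$ for which the sets $B_{n}(\alpha)$ cover $Q$. The feedback pressure is given by
\[
P_{fb}(f,Q,\mathcal{C})=\lim_{n\rightarrow\infty}\frac{1}{n\tau}\log q_{n}(f,Q,\mathcal{C}),\qquad P_{fb}(f,Q)=\inf_{\mathcal{C}}P_{fb}(f,Q,\mathcal{C}).
\]

\subsection{Static feedback pressure}

The definition of $P_{fb}$ allows memory in two ways. A time step $\tau>1$ requires a clock and a stored word. Passing to a subcover means that the whole itinerary $\alpha$ is chosen from the initial state and then remembered. The next definition removes both.

\begin{definition}
For an invariant open cover $\mathcal{C}=(\mathcal{A},\tau,G)$ let
\[
\overline{P}(f,Q,\mathcal{C}):=\lim_{n\rightarrow\infty}\frac{1}{n\tau}\log\sum_{\alpha\in\mathcal{A}^{n},\ B_{n}(\alpha)\neq\varnothing}e^{(S_{n\tau}f)(\omega(\alpha))}.
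\]
The \textbf{static feedback pressure} is
\[
P_{st}(f,Q):=\inf\{\overline{P}(f,Q,\mathcal{C});\ \mathcal{C}\text{ an invariant open cover with }\tau=1\}.
\]
A \textbf{static feedback} is a Borel map $\kappa:Q\rightarrow U$ with finitely many values such that $F(x,\kappa(x))\in\inter Q$ for all $x\in Q$. If $\mathcal{L}_{n}(\kappa)$ is the set of words $(\kappa(x_{0}),\ldots,\kappa(x_{n-1}))$ with $x_{0}\in Q$ and $x_{k+1}=F(x_{k},\kappa(x_{k}))$, its pressure is
\[
P(f,\kappa):=\lim_{n\rightarrow\infty}\frac{1}{n}\log|\mathcal{L}_{n}(\kappa)|_{f}.
\]
\end{definition}

Both limits exist because the sums are submultiplicative. The number $P(f,\kappa)$ is the usual topological pressure of $(u_{k})\mapsto f(u_{0})$ on the subshift generated by the closed-loop control sequences. Each $\mathcal{L}_{n}(\kappa)$ is strongly $(n,Q)$-spanning. Moreover, a cover $\mathcal{C}$ with $\tau=1$ gives a static feedback with $P(f,\kappa)\leq\overline{P}(f,Q,\mathcal{C})$, by using at $x$ the first member of $\mathcal{A}$ containing $x$. Hence
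\begin{equation}
P_{int}(f,Q)\leq\inf_{\kappa}P(f,\kappa)\leq P_{st}(f,Q).\label{easy}
\end{equation}

Either kind of memory can be given up if the other is kept. This is a small variation of the argument in \cite{CSC19}.

\begin{proposition}
\label{either}For every system (\ref{sys}),
\[
P_{int}(f,Q)=P_{fb}(f,Q)=\inf_{\mathcal{C}}\overline{P}(f,Q,\mathcal{C})=\inf_{\mathcal{C}:\,\tau=1}P_{fb}(f,Q,\mathcal{C}).
\]
\end{proposition}

\begin{proof}
Since $B_{n}(\alpha)\subset Q_{\omega(\alpha)}$, every invariant open cover satisfies $P_{int}(f,Q)\leq P_{fb}(f,Q,\mathcal{C})\leq\overline{P}(f,Q,\mathcal{C})$. Let $\mathcal{S}$ be strongly $(\tau,Q)$-spanning. The sets $Q_{s}$, $s\in\mathcal{S}$, form a cover $\mathcal{C}$ with time step $\tau$ and $\overline{P}(f,Q,\mathcal{C})\leq\frac{1}{\tau}\log|\mathcal{S}|_{f}$. The sets $Q_{u}$, where $u$ runs through the letters occurring in $\mathcal{S}$, form a cover $\mathcal{C}^{\prime}$ with time step one, for which $B_{n}(\alpha)=Q_{\omega(\alpha)}$. Concatenating words of $\mathcal{S}$ gives $q_{n\tau}(f,Q,\mathcal{C}^{\prime})\leq|\mathcal{S}|_{f}^{n}$, so $P_{fb}(f,Q,\mathcal{C}^{\prime})\leq\frac{1}{\tau}\log|\mathcal{S}|_{f}$. Now take the infimum over $\mathcal{S}$ and $\tau$.
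\end{proof}

\section{Static feedback pressure of nondegenerate systems\label{Section3}}

In this section we show that both kinds of memory can be given up at once, provided that the control has a lasting effect on the state.

\subsection{Nondegenerate systems}

Let a function $J:Q\times U\rightarrow[0,1]$ and $\eta>0$ be given. We call a word $\omega=(u_{0},\ldots,u_{k-1})$ \emph{$\eta$-regular at $x$} if the points $x_{i}=\varphi(i,x,\omega)$, $0\leq i\leq k$, lie in $Q$ and $J(x_{i},u_{i})\geq\eta$ for $1\leq i<k$. Recall that $Q$ is doubling if there is $b_{0}$ such that every ball in the metric space $Q$ is covered by $b_{0}$ balls of half the radius.

\begin{definition}
\label{nondeg}System (\ref{sys}) is \textbf{nondegenerate} on $Q$ if $U$ is a compact metric space, $F$ is continuous, and there are a continuous function $J:Q\times U\rightarrow[0,1]$, a Borel probability measure $\nu$ on $U$ with full support, and constants $\Lambda,C\geq1$ and $a>0$ such that the following hold.

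(N1) $Q$ is doubling, and $F(\cdot,u)$ and $J(\cdot,u)$ are $\Lambda$-Lipschitz on $Q$ for all $u\in U$.

(N2) For all $x\in Q$ and $\eta>0$,
\[
(\nu\otimes\nu)\{(u,v);\ F(x,u)\in Q\text{ and }J(F(x,u),v)<\eta\}\leq C\eta^{a}.
\]

(N3) For all $x\in Q$, $y\in X$, $k\geq1$, $u_{1},\ldots,u_{k-1}\in U$, $\eta\in(0,\frac{1}{2}]$ and $r>0$, writing $\omega=(u_{0},u_{1},\ldots,u_{k-1})$,
\[
\nu\{u_{0};\ \omega\text{ is }\eta\text{-regular at }x\text{ and }\varphi(k,x,\omega)\in N_{r}(y)\}\leq\eta^{-Ck}r^{a}.
\]
\end{definition}

The function $J$ is needed only to admit critical points of $F(\cdot,u)$, and on a first reading one may take $J\equiv1$. Then (N2) is trivial, and (N3) says that the influence of a control value on later states decays at most exponentially. Section \ref{Section4} gives conditions on the derivatives of $F$ which imply nondegeneracy.

For the rest of this section the system is assumed to be nondegenerate on $Q$. We abbreviate $P:=P_{int}(f,Q)$, which is finite since $f$ is bounded. The doubling property enters through a standard fact.

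\begin{lemma}
\label{cells}There are $b\geq2$ and $D>0$ such that for every $r\in(0,1]$ there is a partition $\mathcal{P}_{r}$ of $Q$ into at most $br^{-D}$ nonempty Borel sets of diameter at most $r$, for which every ball $N_{r}(x)$, $x\in Q$, meets at most $b$ of the sets.
\end{lemma}

\begin{proof}
Choose a maximal set of centers in $Q$ with mutual distances greater than $r/2$, and assign each point of $Q$ to the first center within distance $r/2$. A ball of radius $r/4$ contains at most one center. A cell meeting $N_{r}(x)$ has its center in $N_{2r}(x)\cap Q$, which is covered by $b_{0}^{3}$ such balls. The whole of $Q$ is covered by $O(r^{-\log_{2}b_{0}})$ of them.
\end{proof}

\subsection{Separated families of trajectories}

Fix $\varepsilon>0$. Choose $\tau\in\mathbb{N}$ and a strongly $(\tau,Q)$-spanning set $\mathcal{S}$, with elements written $s=(s_{0},\ldots,s_{\tau-1})$, such that
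\begin{equation}
b\leq e^{\varepsilon\tau/2}\quad\text{and}\quad|\mathcal{S}|_{f}\leq e^{\tau(P+\varepsilon)}.\label{choice}
\end{equation}
Strong invariance leaves room for perturbing these words.

\begin{lemma}
\label{block}There are $\rho\in(0,1]$ and a map $\sigma:Q\rightarrow\mathcal{S}$, constant on each cell of $\mathcal{P}_{\rho}$, with the following properties. Let $V(u)$ be the open $\rho$-ball around $u$ in $U$. Then $|f(v)-f(u)|\leq\varepsilon$ for $v\in V(u)$, and
\[
N_{\rho}(\varphi(i,x,\omega))\subset\inter Q
\]
for all $x\in Q$, $1\leq i\leq\tau$ and $\omega\in V(\sigma(x)_{0})\times\cdots\times V(\sigma(x)_{\tau-1})$.
\end{lemma}

\begin{proof}
Let $g(x,\omega)$ be the minimum of $1$ and the distances from $\varphi(i,x,\omega)$ to $X\setminus\inter Q$, $1\leq i\leq\tau$. This function is uniformly continuous on $Q\times U^{\tau}$, and by compactness there is $g_{0}>0$ with $\max_{s\in\mathcal{S}}g(x,s)\geq2g_{0}$ on $Q$. Take $\rho<g_{0}$ so small that moving $x$ and each letter by at most $\rho$ changes $g$ by at most $g_{0}$ and $f$ by at most $\varepsilon$. On each cell of $\mathcal{P}_{\rho}$, let $\sigma$ be a word maximizing $g(x,\cdot)$ over $\mathcal{S}$ for one chosen point $x$ of the cell. Then $g\geq g_{0}>\rho$ at all pairs $(x,\omega)$ in the assertion.
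\end{proof}

Let $L=n\tau$, where $n$ will be large. Constants implied by $O(\cdot)$ do not depend on $n$. Put
\begin{gather*}
W:=L^{5},\qquad M:=\lceil e^{\varepsilon L}\rceil,\qquad\eta:=e^{-L^{2}},\qquad\Delta:=e^{-L^{4}},\\
\delta:=\frac{\Delta}{\Lambda^{L}},\qquad\beta:=\frac{\delta}{\Lambda+2},\qquad\zeta:=\frac{\beta}{(\Lambda+1)^{L}}.
\end{gather*}
We take $n$ so large that $\Delta\leq\rho$. Let $Z$ consist of one point from each cell of $\mathcal{P}_{\zeta}$. Then
\begin{equation}
\log\#Z=O(L^{4}).\label{net}
\end{equation}

A \emph{table} $T$ is a family of control values
\begin{align*}
T(0,s,m) & \in V(s_{0}), & & s\in\mathcal{S},\ 1\leq m\leq M,\\
T(j,s) & \in V(s_{j\bmod\tau}), & & s\in\mathcal{S},\ 1\leq j<L.
\end{align*}
We call $j$ the \emph{phase}. For $\bs=(s^{0},\ldots,s^{n-1})\in\mathcal{S}^{n}$ write $\bs[j]:=s^{\lfloor j/\tau\rfloor}$ for $0\leq j<L$, and let $\bs[L]:=\ast$ be a symbol independent of $\bs$. Define
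\[
\omega(T,m,\bs):=\big(T(0,\bs[0],m),T(1,\bs[1]),\ldots,T(L-1,\bs[L-1])\big)\in U^{L}.
\]
Given $z\in Z$, $T$ and $m$, applying Lemma \ref{block} block by block shows that there is exactly one $\bs$ for which the points $x_{j}=\varphi(j,z,\omega(T,m,\bs))$ satisfy $s^{k}=\sigma(x_{k\tau})$ for $0\leq k<n$. We call this trajectory the \emph{track} $(z,T,m)$, and $\bs$ its \emph{itinerary}. It satisfies
\begin{equation}
N_{\rho}(x_{j})\subset\inter Q\quad\text{for }1\leq j\leq L.\label{margin}
\end{equation}

We will use tables $T_{1},\ldots,T_{W}$. The \emph{label} of the point $x_{j}$, $1\leq j\leq L$, on a track with table $T_{w}$ is $(w,j,\bs[j])$. For $j<L$ the label determines the next control value. The aim is to choose one track from each $z\in Z$ so that nearby points always have equal labels.

Two tracks which come close are compared by following the first up to the encounter and then using the controls of the second. Suppose that $T_{1},\ldots,T_{w}$ and $z$ are given. A \emph{splice} (for $w$) is a tuple $\pi=(\bs,j,w^{\prime},j^{\prime},\bs^{\prime})$ with $\bs,\bs^{\prime}\in\mathcal{S}^{n}$ and $1\leq j,j^{\prime}\leq L$, such that
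\begin{equation}
1\leq w^{\prime}<w,\qquad\text{or}\qquad w^{\prime}=w\text{ and }j^{\prime}\geq j.\label{order}
\end{equation}
The word $\omega(m,\pi)$ consists of the first $j$ letters of $\omega(T_{w},m,\bs)$, followed by the letters $T_{w^{\prime}}(i,\bs^{\prime}[i])$, $j^{\prime}\leq i<L$. Its length is less than $2L$. Let $y(m,\pi)$ be the point to which it steers $z$. We say that $T_{w}$ is \emph{good for $z$} if the following hold.

\begin{itemize}
\item[(G1)] For every $m$, the control word of the track $(z,T_{w},m)$ is $2\eta$-regular at $z$.

\item[(G2)] If $m\neq m^{\prime}$ and $\pi,\pi^{\prime}$ are splices such that $\omega(m,\pi)$ is $\eta$-regular at $z$, then $d(y(m,\pi),y(m^{\prime},\pi^{\prime}))>3\Delta$.

\item[(G3)] If $\pi=(\bs,j,w,j^{\prime},\bs^{\prime})$ is a splice with $(j^{\prime},\bs^{\prime}[j^{\prime}])\neq(j,\bs[j])$, and $\omega(T_{w},m,\bs)$ is $\eta$-regular at $z$, then $d\big(y(m,\pi),\varphi(L,z,\omega(T_{w},m,\bs))\big)>3\Delta$.
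\end{itemize}

By (\ref{order}), these conditions involve only the tables $T_{1},\ldots,T_{w}$.

\begin{lemma}
\label{tables}For all sufficiently large $n$ there are tables $T_{1},\ldots,T_{W}$ such that for every $z\in Z$ at least one of them is good for $z$.
\end{lemma}

\begin{proof}
Fix $w\leq W$, tables $T_{1},\ldots,T_{w-1}$, and $z\in Z$. Choose the entries of $T_{w}$ independently, each according to $\nu$ conditioned on the ball $V(s_{i})$ in which it has to lie. Their densities with respect to $\nu$ are bounded by $c_{0}:=\max_{s,i}\nu(V(s_{i}))^{-1}$, which is finite and independent of $n$. We take union bounds over all $\bs,\bs^{\prime}\in\mathcal{S}^{n}$, so that the dependence of the actual itineraries on $T_{w}$ plays no role.

If (G1) fails, there are $m$, $\bs$ and $1\leq i<L$ such that the trajectory from $z$ with control $(u_{0},\ldots,u_{L-1})=\omega(T_{w},m,\bs)$ satisfies $x_{i-1},x_{i}\in Q$ and $J(x_{i},u_{i})<2\eta$. For fixed $(m,\bs,i)$ the letters are independent. Conditioning on those before $u_{i-1}$ and using (N2), we see that this event has probability at most $c_{0}^{2}C(2\eta)^{a}$.

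For (G2), fix $m\neq m^{\prime}$, $\pi$ and $\pi^{\prime}$. The entry $T_{w}(0,\bs[0],m)$ is the first letter of $\omega(m,\pi)$. It is used nowhere else in this word, and nowhere in $\omega(m^{\prime},\pi^{\prime})$. Condition on all other entries. Then $y(m^{\prime},\pi^{\prime})$ is fixed, and (N3) bounds the probability of failure by $c_{0}\eta^{-2CL}(3\Delta)^{a}$.

For (G3), fix $m$ and $\pi$. We have $j<L$, since $j=L$ would give $j^{\prime}=L$ and $\bs^{\prime}[j^{\prime}]=\ast=\bs[j]$. The entry $T_{w}(j,\bs[j])$ is used exactly once in $\omega(T_{w},m,\bs)$. It is not used in $\omega(m,\pi)$. Indeed, the first part of that word has phases less than $j$, the second part has phases at least $j^{\prime}\geq j$, and $\bs^{\prime}[j]\neq\bs[j]$ if $j^{\prime}=j$. Condition on all other entries. Then $y(m,\pi)$ and $x_{j}=\varphi(j,z,\omega(T_{w},m,\bs))$ are fixed. If $\omega(T_{w},m,\bs)$ is $\eta$-regular at $z$, then $x_{j}\in Q$ and the last $L-j$ letters form a word which is $\eta$-regular at $x_{j}$. Thus (N3), applied at $x_{j}$, again bounds the probability of failure by $c_{0}\eta^{-2CL}(3\Delta)^{a}$.

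There are at most $(\#\mathcal{S})^{2n}L^{2}W$ splices, so the total number of events is $e^{O(L)}$. Hence $T_{w}$ fails to be good for $z$ with probability at most
\[
e^{O(L)}\left(e^{-aL^{2}}+e^{2CL^{3}-aL^{4}}\right).
\]
For large $n$ this is at most $\frac{1}{2}$, uniformly in $w$, $z$ and the earlier tables. By averaging, we can choose the tables successively so that $T_{w}$ is good for at least half of the points for which no earlier table is good. After $W$ steps at most $2^{-W}\#Z$ points remain, and this is less than one for large $n$ by (\ref{net}).
\end{proof}

Fix such tables, and for each $z\in Z$ an index $w(z)$ such that $T_{w(z)}$ is good for $z$. We call the tracks $\gamma(z,m):=(z,T_{w(z)},m)$ \emph{candidates}.

\begin{lemma}
\label{select}For all sufficiently large $n$ one can choose a candidate $(x_{j}^{z})_{j=0}^{L}=\gamma(z,m(z))$ for every $z\in Z$ with the following property. If $z,z^{\prime}\in Z$, $1\leq j,j^{\prime}\leq L$ and $d(x_{j}^{z},x_{j^{\prime}}^{z^{\prime}})\leq\delta$, then $x_{j}^{z}$ and $x_{j^{\prime}}^{z^{\prime}}$ have the same label.
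\end{lemma}

\begin{proof}
The \emph{target} $c(z,m)\in\{1,\ldots,W\}\times\mathcal{P}_{\Delta}$ of a candidate $\gamma(z,m)$ is the pair formed by $w(z)$ and the cell containing its endpoint. Consider two candidates $\gamma=(x_{i})$ and $\gamma^{\prime}=(x_{i}^{\prime})$, possibly equal, with table indices $w,w^{\prime}$ and itineraries $\bs,\bs^{\prime}$. We say that $\gamma^{\prime}$ \emph{obstructs} $\gamma$ if there are $1\leq j,j^{\prime}\leq L$ satisfying (\ref{order}) such that $d(x_{j},x_{j^{\prime}}^{\prime})\leq\delta$ and these two points have different labels. Let $R(z,m)$ be the set of targets of all candidates which obstruct $\gamma(z,m)$.

\underline{Step 1:} We describe an obstruction by a splice. Let $\gamma^{\prime}$ obstruct $\gamma=\gamma(z,m)$ with indices $j,j^{\prime}$, and put $\pi=(\bs,j,w^{\prime},j^{\prime},\bs^{\prime})$. Define
\[
y_{j^{\prime}}:=x_{j},\qquad y_{i+1}:=F(y_{i},u_{i}^{\prime}),\qquad u_{i}^{\prime}:=T_{w^{\prime}}(i,\bs^{\prime}[i]),\quad j^{\prime}\leq i<L.
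\]
Then $y_{L}=y(m,\pi)$. Induction using (N1), (\ref{margin}) and $\Delta\leq\rho$ gives
\begin{equation}
y_{i}\in Q\quad\text{and}\quad d(y_{i},x_{i}^{\prime})\leq\Lambda^{i-j^{\prime}}\delta\leq\Delta/\Lambda\qquad\text{for }j^{\prime}\leq i\leq L.\label{shadow}
\end{equation}
By (G1) for $\gamma^{\prime}$ it follows that $J(y_{i},u_{i}^{\prime})\geq2\eta-\Delta\geq\eta$ for $j^{\prime}\leq i<L$. Together with (G1) for $\gamma$, this shows that $\omega(m,\pi)$ is $\eta$-regular at $z$.

\underline{Step 2:} We show that
\[
\#R(z,m)\leq K:=L^{2}W\,b^{n}\,\#\mathcal{S}.
\]
There are at most $L^{2}W\#\mathcal{S}$ choices of $(j,j^{\prime},w^{\prime},\bs^{\prime}[j^{\prime}])$. At a later block boundary $i=k\tau$ with $j^{\prime}<i<L$, the point $y_{i}$ is determined by these choices and the blocks of $\bs^{\prime}$ in between. By (\ref{shadow}), the next block $\sigma(x_{i}^{\prime})$ is one of the at most $b$ values of $\sigma$ on $N_{\rho}(y_{i})\cap Q$. There are at most $n-1$ such boundaries. After these choices $y_{L}$ is determined, and $x_{L}^{\prime}$ lies in one of the at most $b$ cells of $\mathcal{P}_{\Delta}$ meeting $N_{\Delta}(y_{L})$. This proves the bound.

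\underline{Step 3:} We show that $c(z,m)\notin R(z,m)$, and that for fixed $z$ the sets $R(z,m)\cup\{c(z,m)\}$, $1\leq m\leq M$, are pairwise disjoint.

Suppose that $\gamma^{\prime}$ obstructs $\gamma(z,m)$ and has the same target. Then $w^{\prime}=w$ and $d(x_{L},x_{L}^{\prime})\leq\Delta$, so $d(x_{L},y(m,\pi))\leq2\Delta$ by (\ref{shadow}). Since the labels differ, $(j^{\prime},\bs^{\prime}[j^{\prime}])\neq(j,\bs[j])$. This contradicts (G3), which applies because of (G1).

Next, for every element of $R(z,m)\cup\{c(z,m)\}$ there is a splice $\pi$ such that $\omega(m,\pi)$ is $\eta$-regular at $z$ and the cell of this element meets $N_{\Delta}(y(m,\pi))$. For elements of $R(z,m)$ this is Step 1, and for $c(z,m)$ one takes $\pi=(\bs,L,w,L,\bs)$. An element common to the sets for $m\neq m^{\prime}$ would therefore give $d(y(m,\pi),y(m^{\prime},\pi^{\prime}))\leq3\Delta$, contrary to (G2).

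\underline{Step 4:} Form a random set $E\subset\{1,\ldots,W\}\times\mathcal{P}_{\Delta}$ by including each element independently with probability $1/(K+1)$. Call $\gamma(z,m)$ \emph{accepted} if $c(z,m)\in E$ and $R(z,m)\cap E=\varnothing$. By Steps 2 and 3 this has probability at least
\[
\frac{1}{K+1}\left(1-\frac{1}{K+1}\right)^{K}\geq\frac{1}{e(K+1)},
\]
and for fixed $z$ these $M$ events are independent. The probability that some $z$ has no accepted candidate is thus at most
\[
\#Z\cdot\exp\left(-\frac{M}{e(K+1)}\right).
\]
By (\ref{choice}) we have $K\leq L^{7}e^{\varepsilon L/2}\#\mathcal{S}$, whereas $M\geq e^{\varepsilon L}$. By (\ref{net}), the probability is less than one for large $n$.

Fix $E$ and an accepted candidate for each $z$. No accepted candidate $\gamma^{\prime}$ obstructs an accepted candidate $\gamma(z,m)$, since the target of $\gamma^{\prime}$ would lie in $R(z,m)\cap E$. If two points as in the assertion had different labels, then (\ref{order}) would hold for one of their two orderings, giving such an obstruction.
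\end{proof}

\subsection{Construction of the feedback}

A \emph{$\zeta$-pseudo-orbit} of a static feedback $\kappa$ is a sequence $(\xi_{t})$ in $Q$ with
\[
d\big(\xi_{t+1},F(\xi_{t},\kappa(\xi_{t}))\big)\leq\zeta\quad\text{for all }t.
\]
Every finite pseudo-orbit extends to an infinite one. The next theorem provides a static feedback which, after a bounded transient, behaves like a block controller.

\begin{theorem}
\label{construction}Let system (\ref{sys}) be nondegenerate on the compact strongly invariant set $Q$, and let $f\in C(U,\mathbb{R})$ and $\varepsilon>0$. Then there are a static feedback $\kappa$, numbers $\zeta>0$ and $L\in\mathbb{N}$, and a finite set $\Omega\subset U^{L}$ such that:

(i) $\frac{1}{L}\log|\Omega|_{f}\leq P_{int}(f,Q)+4\varepsilon$.

(ii) $N_{\zeta}(F(x,\kappa(x)))\subset\inter Q$ for all $x\in Q$.

(iii) For every $\zeta$-pseudo-orbit $(\xi_{t})_{t\geq0}$ there is $t_{0}<L$ such that $(\kappa(\xi_{t}))_{t\geq t_{0}}$ is a concatenation of words from $\Omega$.
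\end{theorem}

\begin{proof}
Take $n$ so large that Lemmas \ref{tables} and \ref{select} apply and $WM\leq e^{2\varepsilon L}$. Let $(u_{0}^{z},\ldots,u_{L-1}^{z})$ be the control word of the chosen track $(x_{j}^{z})$, and let $\Omega$ be the set of these words.

(i) Each word in $\Omega$ has the form $\omega(T_{w},m,\bs)$. By Lemma \ref{block} and (\ref{choice}),
\[
|\Omega|_{f}\leq WM\,e^{\varepsilon L}\,|\mathcal{S}|_{f}^{n}\leq e^{L(P+4\varepsilon)}.
\]

To define the feedback, put
\[
H:=\bigcup_{z\in Z}\ \bigcup_{j=1}^{L-1}N_{\beta}(x_{j}^{z})\subset Q.
\]
For $x\in N_{\beta}(x_{j}^{z})$ with $1\leq j<L$, give $x$ the label of $x_{j}^{z}$ and set $\kappa(x):=u_{j}^{z}$. This is well defined by Lemma \ref{select}, because $2\beta\leq\delta$ and the label determines $u_{j}^{z}$. For $x\in Q\setminus H$ set $\kappa(x):=u_{0}^{z}$, where $z\in Z$ lies in the same cell of $\mathcal{P}_{\zeta}$ as $x$. The map $\kappa$ is Borel and takes finitely many values. Since $(\Lambda+2)\beta=\delta$, Lemma \ref{select} also gives the following.

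\begin{itemize}
\item[$(\ast)$] If $x\in H$ and $d(x,x_{j}^{z})\leq(\Lambda+1)\beta$ with $1\leq j\leq L$, then $x$ has the label of $x_{j}^{z}$. In particular, $j<L$.
\end{itemize}

(ii) For every $x\in Q$ there are $z\in Z$ and $0\leq j<L$ with $d(x,x_{j}^{z})\leq\beta$ and $\kappa(x)=u_{j}^{z}$. By (N1) and (\ref{margin}),
\begin{equation}
N_{\zeta}(F(x,\kappa(x)))\subset N_{(\Lambda+1)\beta}(x_{j+1}^{z})\subset\inter Q.\label{step}
\end{equation}

(iii) If $\xi_{t}\in H$ has phase $j$, then by (\ref{step}) and $(\ast)$ either $\xi_{t+1}\notin H$ or $\xi_{t+1}$ has phase $j+1$. The phases on $H$ lie between $1$ and $L-1$, so there is $t_{0}<L$ with $\xi_{t_{0}}\notin H$.

Now let $\xi_{t}\notin H$, and let $z\in Z$ be the point in its cell. We claim that
\[
d(\xi_{t+j},x_{j}^{z})\leq(\Lambda+1)^{j}\zeta\leq\beta\quad\text{for }0\leq j\leq L.
\]
This holds for $j=0$. If it holds for some $j<L$, then $\kappa(\xi_{t+j})=u_{j}^{z}$ by the definition of $\kappa$, and the next distance is at most $\Lambda(\Lambda+1)^{j}\zeta+\zeta\leq(\Lambda+1)^{j+1}\zeta$. This proves the claim and shows that the controls at times $t,\ldots,t+L-1$ form a word of $\Omega$. The case $j=L$ and $(\ast)$ give $\xi_{t+L}\notin H$. Hence the argument applies at each of the times $t_{0},t_{0}+L,t_{0}+2L,\ldots$.
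\end{proof}

We can now prove the main result.

\begin{theorem}
\label{main}If system (\ref{sys}) is nondegenerate on the compact strongly invariant set $Q$, then for every $f\in C(U,\mathbb{R})$
\[
P_{int}(f,Q)=P_{fb}(f,Q)=P_{st}(f,Q)=\inf_{\kappa}P(f,\kappa),
\]
where $\kappa$ runs through all static feedbacks.
\end{theorem}

\begin{proof}
By Proposition \ref{either} and (\ref{easy}), it remains to show that $P_{st}(f,Q)\leq P$. Let $\varepsilon>0$ and take $\kappa,\zeta,L,\Omega$ from Theorem \ref{construction}. Let $\mathcal{L}_{k}^{\zeta}$ be the set of words $(\kappa(\xi_{0}),\ldots,\kappa(\xi_{k-1}))$ along $\zeta$-pseudo-orbits. Each of them is a concatenation of words of $\Omega$, apart from a prefix and a suffix of length less than $L$ over the finite alphabet $\kappa(Q)$. Hence there is a constant $c_{1}$ with
\begin{equation}
|\mathcal{L}_{k}^{\zeta}|_{f}\leq c_{1}e^{k(P+4\varepsilon)}\quad\text{for all }k\in\mathbb{N}.\label{count}
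\end{equation}
Put $\zeta^{\prime}:=\zeta/(\Lambda+1)$, and for $u\in\kappa(Q)$ define
\[
A_{u}:=\{x\in Q;\ \operatorname{dist}(x,\kappa^{-1}(u))<\zeta^{\prime}\},\qquad G(A_{u}):=u.
\]
By (N1) and Theorem \ref{construction}(ii), this is an invariant open cover $\mathcal{C}$ with time step one.

Suppose that $B_{k}(\alpha)\neq\varnothing$ for $\alpha=(A_{u_{0}},\ldots,A_{u_{k-1}})$. Then there are points $x_{t}\in A_{u_{t}}$ with $x_{t+1}=F(x_{t},u_{t})$. Choose $\xi_{t}\in\kappa^{-1}(u_{t})$ with $d(\xi_{t},x_{t})<\zeta^{\prime}$. We obtain
\[
d(\xi_{t+1},F(\xi_{t},u_{t}))\leq\zeta^{\prime}+\Lambda\zeta^{\prime}=\zeta,
\]
so $\omega(\alpha)\in\mathcal{L}_{k}^{\zeta}$. Since $\alpha\mapsto\omega(\alpha)$ is injective, (\ref{count}) yields $\overline{P}(f,Q,\mathcal{C})\leq P+4\varepsilon$. Letting $\varepsilon\rightarrow0$ finishes the proof.
\end{proof}

The quantizer does not have to be adapted to the system. Let $\mathcal{P}$ be any finite partition of $Q$, and call $G:\mathcal{P}\rightarrow U$ admissible if $F(A,G(A))\subset\inter Q$ for all $A\in\mathcal{P}$. Draw an arrow $A\rightarrow A^{\prime}$ whenever $F(A,G(A))$ meets $A^{\prime}$. Let $\mathcal{L}_{k}(\mathcal{P},G)$ be the set of words $(G(A_{0}),\ldots,G(A_{k-1}))$ along paths in this graph, and put
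\[
P(f,\mathcal{P},G):=\lim_{k\rightarrow\infty}\frac{1}{k}\log|\mathcal{L}_{k}(\mathcal{P},G)|_{f}.
\]
This is the pressure of a sofic shift, and it depends only on one-step transitions between cells.

\begin{corollary}
\label{grid}Under the assumptions of Theorem \ref{main}, let $(\mathcal{P}^{i})$ be any sequence of finite partitions of $Q$ whose maximal cell diameters tend to zero. Then
\[
\lim_{i\rightarrow\infty}\ \inf\{P(f,\mathcal{P}^{i},G);\ G\text{ admissible}\}=P_{int}(f,Q).
\]
\end{corollary}

\begin{proof}
For admissible $G$ the set $\mathcal{L}_{k}(\mathcal{P},G)$ is strongly $(k,Q)$-spanning, so $P(f,\mathcal{P},G)\geq P$. Take $\kappa$ and $\zeta^{\prime}$ as in the preceding proof, and suppose that all cells of $\mathcal{P}$ have diameter at most $\zeta^{\prime}$. Choose $\xi_{A}\in A$ and put $G(A):=\kappa(\xi_{A})$. Then $G$ is admissible, and along every path the points $\xi_{A}$ form a $\zeta$-pseudo-orbit. By (\ref{count}), $P(f,\mathcal{P},G)\leq P+4\varepsilon$.
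\end{proof}

\begin{remark}
For $f=\mathbf{0}$, and up to the base of the logarithm, $P(f,\mathcal{P},G)$ is the bound of \cite[Section 3]{TKZ} with $\tau=1$, when the coarse partition used there is obtained by merging cells with equal controls. Thus, for nondegenerate systems and optimally chosen admissible $G$, these bounds converge to $h_{inv,int}(Q)$. Our proof gives no efficient way to find $G$. Also, the number of control values may grow and the tolerance $\zeta$ may shrink as $\varepsilon\rightarrow0$, and we do not claim that the infima are attained.
\end{remark}

\section{Static feedback pressure of smooth systems\label{Section4}}

In this section we verify nondegeneracy for three classes of systems, show that one of them is generic, and give an example in which the conclusion of Theorem \ref{main} fails.

Let $X$ be a Riemannian manifold of dimension $\ell\geq1$ with its distance function, truncated at $1$ if $X$ is disconnected. Let $U\subset\mathbb{R}^{p}$, $p\geq1$, be compact and equal to the closure of its interior, and let $F$ be defined on $X\times O$ for an open set $O\supset U$. Derivatives are taken in charts; the conditions below do not depend on the charts.

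\begin{theorem}
\label{smooth}In this setting let $Q$ be compact and strongly invariant, and assume one of the following.

(i) $F$ is $C^{1}$, and at every point of $Q\times U$ the derivative $D_{x}F$ is invertible and $D_{u}F\neq0$.

(ii) $F$ is $C^{\infty}$, and at every point of $Q\times U$ some partial derivative of $F$ with respect to $u$ of positive order is nonzero. Moreover, for every $x\in Q$ the function $(u,v)\mapsto\det D_{x}F(F(x,u),v)$ does not vanish to infinite order at any $(u,v)\in U^{2}$ with $F(x,u)\in Q$.

(iii) $X=\mathbb{R}^{\ell}$ and $F(x,u)=Ax+Bu$ with $A^{\ell}B\neq0$.

\noindent Then the system is nondegenerate on $Q$. In particular, $P_{st}(f,Q)=P_{int}(f,Q)$ for all $f\in C(U,\mathbb{R})$.
\end{theorem}

\begin{proof}
Let $\nu$ be normalized Lebesgue measure on $U$. Put $J:=\min(1,|\det D_{x}F|)$ in case (ii), with the determinant taken with respect to the Riemannian volume, and $J:=1$ otherwise. Compact subsets of $X$ are doubling, and locally Lipschitz maps are Lipschitz on compact sets. Hence (N1) holds. Condition (N2) is trivial in cases (i) and (iii).

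\underline{Step 1:} We use the following sublevel estimate, cf.\ Carbery, Christ and Wright \cite[Section 2]{CCW99}. If $h$ is $C^{q}$ on an interval, $q\geq1$, and $|h^{(q)}|\geq c>0$, then the set $\{|h|\leq r\}$ has length at most $C_{q}(r/c)^{1/q}$, where $C_{q}$ depends only on $q$.

Let $g(x,u)$ be a real $C^{q}$ function with a nonzero $u$-derivative of order $q$ at some point. Then a directional derivative of order $q$ is bounded away from zero on a neighborhood $X_{0}\times U_{0}$ of this point, where $U_{0}$ is a ball. By Fubini's theorem, the set $\{u\in U_{0};\ |g(x,u)-t|\leq r\}$ has measure $O(r^{1/q})$, uniformly in $x\in X_{0}$ and $t\in\mathbb{R}$.

In cases (i) and (ii), apply this to coordinates of $F$ and cover $Q\times U$ by finitely many such neighborhoods. This gives $C_{1}\geq1$ and $a>0$ with
\begin{equation}
\nu\{u;\ F(x,u)\in Y\}\leq C_{1}r^{a}\label{onestep}
\end{equation}
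for all $x\in Q$, $r>0$ and closed sets $Y$ of diameter at most $r$. In case (ii), apply it also to the determinant as a function of $(u,v)$, near its zeros in the compact set $\{(x,u,v)\in Q\times U^{2};\ F(x,u)\in Q\}$. Outside finitely many such neighborhoods the determinant is bounded away from zero on this set. After decreasing $a$ we obtain (N2).

\underline{Step 2:} We prove (N3) in cases (i) and (ii). There is $c\in(0,1]$ such that, for $x,x^{\prime}\in Q$, $u\in U$ and $\eta\in(0,\frac{1}{2}]$ with $J(x,u)\geq\eta$ and $d(x,x^{\prime})\leq c\eta$,
\[
d(F(x,u),F(x^{\prime},u))\geq c\eta\,d(x,x^{\prime}).
\]
To see this, work in finitely many charts. In case (i), $D_{x}F$ is uniformly continuous and uniformly invertible near $Q\times U$. In case (ii), the smallest singular value of $D_{x}F(x,u)$ is at least a constant times $\eta$, while the Taylor remainder is $O(d(x,x^{\prime})^{2})$.

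Intersecting with the cells of $\mathcal{P}_{c\eta}$ from Lemma \ref{cells}, we find that for $Y$ of diameter at most $r$ the set $\{x\in Q;\ J(x,u)\geq\eta,\ F(x,u)\in Y\}$ is a union of at most $b(c\eta)^{-D}$ sets of diameter at most $r/(c\eta)$. Start with $Y=N_{r}(y)$, apply this for $u=u_{k-1},\ldots,u_{1}$, and then use (\ref{onestep}) for the closures of the resulting sets. The measure in (N3) is at most
\[
\big(b(c\eta)^{-D}\big)^{k-1}C_{1}\big(2r(c\eta)^{-(k-1)}\big)^{a}.
\]
Since $\eta\leq\frac{1}{2}$, this is at most $\eta^{-Ck}r^{a}$ for a suitable $C$.

\underline{Step 3:} In case (iii), choose a unit vector $v\in\mathbb{R}^{p}$ with $A^{\ell}Bv\neq0$. The vectors $Bv,\ldots,A^{\ell}Bv$ are nonzero, and $A$ is invertible on the range of $A^{\ell}$. So there is $c>0$ with $\Vert A^{k-1}Bv\Vert\geq c^{k}$ for all $k\geq1$. The endpoint $\varphi(k,x,\omega)$ is affine in $u_{0}$ with linear part $A^{k-1}B$. Thus the set in (N3) meets every line parallel to $v$ in length at most $2rc^{-k}$, and (N3) follows with $a=1$.
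\end{proof}

Case (i) contains the systems obtained by sampling a smooth complete system $\dot{x}=g_{0}(x)+\sum_{i=1}^{p}u_{i}g_{i}(x)$ with a sufficiently small period $h$, provided that $g_{1},\ldots,g_{p}$ have no common zero in $Q$. Indeed, the maps $F(\cdot,u)$ are diffeomorphisms and $D_{u}F=h(g_{1},\ldots,g_{p})+O(h^{2})$. Case (ii) allows critical points. It contains $F(x,u)=g(x)+u$ for every polynomial map $g$ of $\mathbb{R}^{\ell}$ whose Jacobian determinant is not identically zero. It is also generic.

\begin{proposition}
For $X$, $U$ and $O$ as above and a compact set $Q\subset X$, condition (ii) of Theorem \ref{smooth} holds on an open and dense subset of $C^{\infty}(X\times O,X)$ in the Whitney topology.
\end{proposition}

\begin{proof}
Consider the maps $F$ such that, at each $(x,u)\in Q\times U$, some $u$-derivative of $F$ of positive order is nonzero and $\det D_{x}F(x,\cdot)$ does not vanish to infinite order. They satisfy (ii), and they form an open set by compactness.

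For density we use Thom's jet transversality theorem \cite[Chapter II]{GG73} in the following form: for a residual, hence dense, set of maps $F$, the jet extension of a given finite order avoids a given countable union of submanifolds of codimension greater than $\dim(X\times O)=\ell+p$. Real algebraic sets are finite unions of submanifolds. So it suffices to show, in charts, that each of the two failures places a jet of fixed order in an algebraic set of codimension at least $N:=\ell+p+1$.

If the first condition fails, then the first $N$ derivatives of $F$ in the direction $e_{1}\in\mathbb{R}^{p}$ vanish, which has codimension $N\ell$. For the second, let $A(t)=\sum_{i}A_{i}t^{i}$ be the Taylor series of $D_{x}F(x,u+te_{1})$. The entries of the matrices $A_{i}$ are, up to constant factors, distinct jet coordinates. Put $i_{k}:=(\ell+1)^{k}$. Failure implies that the coefficient of $t^{\ell i_{k}}$ in $\det A(t)$ vanishes for $k=1,\ldots,N$. Replace each $A_{i_{k}}$ by $A_{i_{k}}+\lambda_{k}I$. The $k$th of these coefficients is then a monic polynomial of degree $\ell$ in $\lambda_{k}$, and it does not involve $\lambda_{k+1},\ldots,\lambda_{N}$, because $i_{k+1}>\ell i_{k}$. So the $N$ equations have finitely many solutions $(\lambda_{1},\ldots,\lambda_{N})$. The algebraic set they define thus meets every translate of a fixed $N$-dimensional subspace in a finite set, and has codimension at least $N$.
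\end{proof}

The final example satisfies all assumptions of Theorem \ref{smooth}(i) except $D_{u}F\neq0$. An efficient controller uses each control value twice in a row, but in some states the previous value cannot be recovered.

\begin{example}
\label{counter}\upshape There are a $C^{\infty}$ system for which every $F(\cdot,u)$ is a diffeomorphism, and a compact strongly invariant set $Q$, such that
\[
P_{int}(\mathbf{0},Q)=\tfrac{1}{2}\log2<\tfrac{1}{2}\log3\leq\inf_{\kappa}P(\mathbf{0},\kappa)\leq P_{st}(\mathbf{0},Q).
\]

Let $g$ be the second iterate of Smale's horseshoe diffeomorphism of the sphere $\mathbb{S}^{2}$, cf.\ Katok and Hasselblatt \cite{KH95}. It has a compact invariant set on which it is conjugate to the full shift on four symbols. Hence there are disjoint compact sets $K_{-1},K_{0},K_{1}$ such that for every $(i_{0},\ldots,i_{n-1})\in\{-1,0,1\}^{n}$ some $\theta\in\mathbb{S}^{2}$ satisfies $g^{k}(\theta)\in K_{i_{k}}$ for $0\leq k<n$. Choose smooth functions $\chi_{i}:\mathbb{S}^{2}\rightarrow[0,1]$ with disjoint supports and $\chi_{i}=1$ on $K_{i}$.

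Let $I:=[-\frac{5}{2},\frac{5}{2}]$. Choose increasing smooth diffeomorphisms $\psi$ and $\phi_{1}$ of $\mathbb{R}$ with
\[
\psi(x)=x\text{ and }\phi_{1}(x)=4x-2\text{ on }[-1,1],\qquad\psi(I)\subset\inter I,\qquad\phi_{1}(\tfrac{5}{2})<\tfrac{5}{2},
\]
and put $\phi_{-1}(x):=-\phi_{1}(-x)$. Let
\[
X:=\mathbb{S}^{2}\times\{0,1\}\times\mathbb{R},\qquad Q:=\mathbb{S}^{2}\times\{0,1\}\times I,\qquad U:=[-2,-1]\cup[1,2].
\]
With $s=\operatorname{sgn}u$ define
\begin{align*}
F((\theta,0,x),u) & :=\big(\theta,\,1,\,(1-\chi_{0}(\theta))\psi(x)+\chi_{0}(\theta)\phi_{s}(x)+6\chi_{-s}(\theta)\big),\\
F((\theta,1,x),u) & :=\big(g(\theta),\,0,\,\psi(x)+6\chi_{-s}(\theta)\big).
\end{align*}
A convex combination of increasing diffeomorphisms of $\mathbb{R}$ is again one, so each $F(\cdot,u)$ is a diffeomorphism of $X$.

First we compute the entropy. A point $(\theta,1,x)\in Q$ is sent into $\inter Q$ by any $s=\pm1$ with $\chi_{-s}(\theta)=0$, and such an $s$ exists. A point $(\theta,0,x)\in Q$ is kept in $\inter Q$ for two steps by a word $(s,s)$. Here we take $s$ with $\chi_{-s}(\theta)=0$ if $\chi_{0}(\theta)=0$, and $s$ with $sx\geq0$ if $\chi_{0}(\theta)>0$. Thus $Q$ is strongly invariant and $a_{2n}(\mathbf{0},Q)\leq2^{n}+2^{n+1}$. If $\theta\in K_{i}$ with $i=\pm1$, only controls of sign $i$ keep the state in $Q$. Hence $a_{2n}(\mathbf{0},Q)\geq2^{n}$, and $P_{int}(\mathbf{0},Q)=\frac{1}{2}\log2$.

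Now let $\kappa_{t}:Q\rightarrow U$, $t\geq0$, be arbitrary maps with $F(\xi,\kappa_{t}(\xi))\in Q$ for all $\xi\in Q$. They may depend on time and need not be measurable. Given $(i_{0},\ldots,i_{n-1})\in\{-1,0,1\}^{n}$, choose $\theta$ with $\theta_{k}:=g^{k}(\theta)\in K_{i_{k}}$. Starting from $x_{n}:=0$, we construct $x_{n-1},\ldots,x_{0}\in[-1,1]$ such that at times $2k$ and $2k+1$ the closed loop makes the transitions
\[
(\theta_{k},0,x_{k})\longrightarrow(\theta_{k},1,x_{k+1})\longrightarrow(\theta_{k+1},0,x_{k+1}).
\]
If $i_{k}=\pm1$, both controls must have sign $i_{k}$, and we take $x_{k}:=x_{k+1}$. If $i_{k}=0$, the second transition occurs for every control. In this case put
\[
s:=-\operatorname{sgn}\kappa_{2k+1}(\theta_{k},1,x_{k+1}),\qquad x_{k}:=\frac{x_{k+1}+2s}{4}.
\]
Then $\phi_{s}(x_{k})=x_{k+1}$, while $\phi_{-s}(x_{k})=x_{k+1}+4s\notin I$. So the control at time $2k$ must have sign $s$, and the first transition occurs as well.

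In all cases the signs of the controls at times $2k$ and $2k+1$ add up to $2i_{k}$. The closed loop therefore generates at least $3^{n}$ control words of length $2n$, which proves the assertion.
\end{example}

\begin{remark}
Add $\lambda u$ to the last coordinate of $F$ in Example \ref{counter}. For small $|\lambda|$ the same control words remain strongly spanning, by compactness, and the same signs are forced over $K_{\pm1}$. So the inner invariance entropy is still $\frac{1}{2}\log2$. For $\lambda\neq0$, Theorem \ref{smooth}(i) applies. Thus $P_{st}(\mathbf{0},Q)$ equals $\frac{1}{2}\log2$ for all small $\lambda\neq0$, although it is at least $\frac{1}{2}\log3$ for $\lambda=0$.
\end{remark}

\end{document}
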